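# On the Geometry of Robust Bottlenecks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robust classifier must keep the neighborhoods of differently labeled points apart in every one of its layers. The known width lower bounds apply only to the first layer, because they rely on the kernel of a linear map. We determine what happens after the first layer. Consider $N$ points in $\mathbb{R}^d$ and perturbations whose radius is a fraction $\rho$ of the largest feasible radius. We prove the following.

1. There is a sharp threshold at $\rho^2 d$ dimensions. For fixed $\rho$ and $\log N=o(d)$, a linear encoder described by $O(\log (Nd))$ bits suffices above it. Below it, continuous encoders need $\Theta(Nd)$ bits, as many as a complete classifier.
2. Robust memorization by fully connected ReLU networks with arbitrary real weights requires $\Omega(m\sqrt N)$ parameters, where $m=1+\rho^2\min\{N,d\}$. For fixed $\rho$ and $d\le N$ this is $\Omega(d\sqrt N)$, beyond the $\sqrt{Nd}$ limit of the earlier shattering arguments.
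3. When $\rho$ is bounded away from $1$ and $N$ exceeds a fixed power of $m$, $\widetilde O(dm+m^{3/2}\sqrt N)$ parameters suffice.

**keywords:** robust memorization, dimension reduction, waist inequality, network size

## 1 Introduction

Classifiers compress their inputs. A network maps $\mathbb{R}^d$ through a sequence of representations, and the last one is a single number. If the goal is only to fit a finite dataset, compression is free, since a generic projection onto a line keeps all the points distinct. Adversarial perturbations change this. If any layer assigns the same value to perturbations of two differently labeled points, no later layer can undo the damage.

How narrow can a layer be? For the first layer, Kim, Moon and Yun (2025) show that width $\rho^2\min\{N-1,d\}$ is necessary, following Yu et al. (2024) and Egosi, Yehudai and Shamir (2025). These results leave open the possibility that a small nonlinear encoder reduces the dimension much further.

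The question matters for the size of robust networks. The smallest known memorizing networks are deep and narrow. A cheap robust encoder would let them operate behind a few wide layers.

Some nonlinear encoder into one dimension always exists, namely the robust classifier itself. The right question is therefore how much an encoder must know about the data. We answer it by studying the fibers of the encoder. Every continuous map into $\mathbb{R}^r$ has a fiber whose tubular neighborhoods have at least the Gaussian measure of those of a subspace of codimension $r$. When $r$ is below $\rho^2d$, almost every point can be perturbed onto this one fiber. To be robust, the encoder has to steer the fiber around the data.

We obtain three results. First, we settle the problem of nonlinear robust dimension reduction, including the constant in the threshold (Section 4). Second, we prove a lower bound of $\Omega(m(d+\sqrt N))$ on the parameter complexity of robust memorization (Section 5). For fixed $\rho$ and $d\le N$, the previous bound was $\Omega(d^2+\sqrt N)$. Third, we give a construction showing that this dependence on $N$ is optimal up to logarithms (Section 6). We do not determine the exponent of $m$ in the parameter complexity: our bounds place it between $1$ and $3/2$.

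## 2 Related Work

Our questions come from the study of memorization, and our main tool comes from metric geometry.

### 2.1 Robust Memorization

Vardi, Yehudai and Shamir (2022) memorize $N$ separated points with $\widetilde O(d+\sqrt N)$ parameters. This is optimal by the VC bound of Goldberg and Jerrum (1995). Yang and Yang (2026) study the corresponding tradeoff between width and depth. Li et al. (2022) show that $\Omega(\sqrt{Nd})$ parameters are needed for robustness at nearly the largest radius. Egosi, Yehudai and Shamir (2025) ask when a *linear* map can reduce dimension robustly, and prove a robust Johnson–Lindenstrauss lemma.

The closest work is Kim, Moon and Yun (2025), whose parameter count we adopt. They prove the lower bound
$$\Omega\Big(dm+\min\big\{(1-\rho^2)^{-1/2},\sqrt d\big\}\sqrt N\Big),$$
and observe that their shattering argument cannot exceed $\sqrt{Nd}$. Apart from an additive $d$, they give upper bounds of $\widetilde O(\sqrt N)$ for $\rho\le 1/(5N\sqrt d)$ and $\widetilde O(Nd^2\rho^4)$ for $\rho>1/(5\sqrt d)$. In between, their sublinear bound permits a small error.

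### 2.2 Isoperimetry and Waists

Bubeck and Sellke (2021) combine isoperimetry with a union bound over a function class to obtain a law of robustness for networks with bounded weights. Shmalo (2026) treats two-layer networks with arbitrary weights. Our union bound follows Bubeck and Sellke. However, it ranges only over the part of the network that precedes a narrow layer, so it needs an inequality for vector-valued maps.

That inequality is the waist theorem of Gromov (2003). Large fibers have been used before to show that continuous dimension reduction loses information (Landweber, Lazar and Patel, 2016). Lui et al. (2018) apply waist inequalities to precision and recall in retrieval. Those results concern a single map on a continuous domain. We bound the complexity of a map chosen after seeing a finite dataset.

## 3 The Geometry of Encoders

Let $N\ge2$ and $0<\rho<1$. A *dataset* consists of at most $N$ points $x_i\in\mathbb{R}^d$ with labels $y_i\in\{0,1\}$, such that $\|x_i\|\le R$ and $\|x_i-x_j\|\ge2$ whenever $y_i\ne y_j$. Norms are Euclidean and $B(x,t)$ is the open ball. Our lower bounds assume $R\ge 11N^{1/d}$. The letters $c,C$ denote positive constants that may change between occurrences.

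An *encoder* is a continuous map $g:\mathbb{R}^d\to\mathbb{R}^r$. It is *robust* for a dataset if
$$g(B(x_i,\rho))\cap g(B(x_j,\rho))=\emptyset\qquad\text{whenever }y_i\neq y_j .$$
Equivalently, some function of $g$ labels all the balls correctly. The *description length* $\mathcal B(r)$ is the least value of $\log|\mathcal G|$ over families $\mathcal G$ of encoders into $\mathbb{R}^r$ that contain a robust member for every dataset.

A *network* alternates affine maps with coordinatewise ReLUs, beginning and ending with an affine map. If its widths are $d_0=d,d_1,d_2,\dots$, it has $\sum_{i\ge1}(d_{i-1}+1)d_i$ parameters, zeros included. Weights are arbitrary reals. A network with one output *robustly memorizes* a dataset if it equals $y_i$ on each $B(x_i,\rho)$. Let $P^*$ be the least number of parameters that suffices for every dataset. The architecture may depend on the dataset.

We use the following theorem of Gromov (2003); Klartag (2017) gives a detailed proof. Write $\xi_d$ for a standard Gaussian vector in $\mathbb{R}^d$.

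**Theorem 1 (Gaussian waist).** *Let $1\le r\le d$ and let $g:\mathbb{R}^d\to\mathbb{R}^r$ be continuous. There is a $y\in\mathbb{R}^r$ such that, for all $t>0$,*
$$\Pr\big[\operatorname{dist}(\xi_d,g^{-1}(y))\le t\big]\ \ge\ \Pr\big[\|\xi_r\|\le t\big].$$

Our hard datasets consist of $n=\lfloor N/2\rfloor$ antipodal pairs. By a volume argument, the ball of radius $8N^{1/d}$ contains $N$ points at pairwise distance at least $8$. Fix $n$ of them as centers $o_1,\dots,o_n$. Given vectors $u_j$ with $1\le\|u_j\|\le3$, label $o_j+u_j$ with $1$ and $o_j-u_j$ with $0$. This defines a dataset $D(u_1,\dots,u_n)$.

Let $\nu$ be the law of $\xi_d/\sqrt d$ conditioned on having norm in $[1,3]$. The probability of this event is positive for every $d$ and tends to $1/2$. It is therefore at least an absolute constant $c_0>0$.

**Lemma 2.** *Let $0<t\le1$ and $r\le t^2d$. For every encoder $g:\mathbb{R}^d\to\mathbb{R}^r$ and every $o\in\mathbb{R}^d$,*
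$$\nu\big\{u:\ g(B(o+u,t))\cap g(B(o-u,t))=\emptyset\big\}\ \le\ \frac2{c_0}\,e^{-(t\sqrt d-\sqrt r)^2/2}.$$

*Proof.* Apply Theorem 1 to $v\mapsto g(o+v/\sqrt d)$, and let the radius increase to $t\sqrt d$. We obtain a fiber $F$ of $g$ with
$$\Pr\big[\operatorname{dist}(o+\xi_d/\sqrt d,F)\ge t\big]\le\Pr\big[\|\xi_r\|\ge t\sqrt d\big]\le e^{-(t\sqrt d-\sqrt r)^2/2}.$$
The last step is Gaussian concentration for the norm. By symmetry, the same bound holds for $o-\xi_d/\sqrt d$. If both balls meet $F$, their images intersect. A union bound contributes the factor $2$, and conditioning contributes at most $1/c_0$. ∎

Lemma 2 places no restriction on the Lipschitz constant of $g$ or on the precision of its outputs.

## 4 A Sharp Threshold for Robust Dimension Reduction

Our first result locates the dimension at which an encoder must begin to store the data.

**Theorem 3.** *Fix $\rho,\eta\in(0,1)$ and $R\ge12$. Let $d\to\infty$ with $\log N=o(d)$. Then*
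$$\mathcal B(r)=\begin{cases}O(\log (Nd))&\text{if } r\ge(1+\eta)\rho^2d,\\[2pt] \Theta(Nd)&\text{if } 1\le r\le(1-\eta)\rho^2d.\end{cases}$$

It is an immediate consequence of Theorems 4 and 5, which are not asymptotic and allow $\rho$ to depend on $d$.

**Theorem 4.** *If $1\le r\le\rho^2d$, then*
$$\mathcal B(r)\ \ge\ \lfloor N/2\rfloor\Big(\tfrac12\big(\rho\sqrt d-\sqrt r\big)^2-\log(2/c_0)\Big).$$

*Proof.* Draw $u_1,\dots,u_n$ independently from $\nu$, and let $q$ be the bound in Lemma 2 with $t=\rho$. A fixed encoder is robust for $D(u_1,\dots,u_n)$ with probability at most $q^n$. A family $\mathcal G$ that serves every dataset must therefore satisfy $|\mathcal G|q^n\ge1$. ∎

**Theorem 5.**

1. *If $\sqrt r\ge\rho\sqrt d+C\sqrt{\log N}$, then $\mathcal B(r)=O(\log(Nd\log R))$, using linear encoders.*
2. *If $\rho\le1-\delta$ with $0<\delta\le1/2$, then for every $r\ge1$,*
$$\mathcal B(r)=O\big(N(\rho^2d+\log N)\log(R/\delta)+\log d\big).$$

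*Proof.* For (1), the identity suffices if $r\ge d$. Otherwise use the projections of Lemma 10(1) with $k=r$. For every dataset, one of them keeps oppositely labeled points at distance at least $2(\sqrt r-C\sqrt{\log N})/\sqrt d\ge2\rho$. Projections are $1$-Lipschitz, so the images of the corresponding open balls are disjoint.

For (2), apply the map $A:\mathbb{R}^d\to\mathbb{R}^k$ of Lemma 10(2). Round the images of the points labeled $1$ to a fixed $\delta/2$-net of the ball of radius $3R$, and call the resulting set $Y$. The net can be chosen with at most $(18R/\delta)^k$ points.

The function $g(z)=\operatorname{dist}(Az,Y)$ is less than $1$ on the balls labeled $1$, and greater than $1$ on the others. If $Y$ is empty, use a constant function instead. Counting the choices of $A$ and $Y$ gives the bound. ∎

Below the threshold, then, an encoder into $0.99\rho^2d$ dimensions costs as much as an encoder into one dimension, up to a constant factor. Nonlinearity improves on a random projection only after the encoder has stored $\Omega(\rho^2d)$ bits per data point.

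## 5 A Lower Bound on Network Size

Recall that $m=1+\rho^2\min\{N,d\}$.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $N$, $d$ and $\rho$,*
$$P^*\ \ge\ c\,m\,(d+\sqrt N).$$

### 5.1 The First Layer

The term $dm$ is due to Kim, Moon and Yun (2025), and we include the short argument. Let $k=\min\{N-1,d\}$. Label the origin with $0$ and $2e_1,\dots,2e_k$ with $1$.

Let $\Pi$ be the orthogonal projection onto the row space of the first weight matrix. Since $\sum_i\|\Pi e_i\|^2\le d_1$, some $i\le k$ has $\|\Pi e_i\|^2\le d_1/k$. The points $\Pi e_i$ and $2e_i-\Pi e_i$ have the same image under the first layer. If $d_1<\rho^2k$, they lie in oppositely labeled balls. Hence $d_1\ge\max\{1,\rho^2k\}\ge m/3$, and $P^*\ge dm/3$.

### 5.2 The First Narrow Layer

Theorem 4 does not apply directly to networks with real weights, since they form an infinite family. We count their possible behaviors instead. The count depends on the product of the number of parameters and the number of units. Wide layers have few units per parameter, and Lemma 2 lets us discard everything after the first narrow layer.

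Say that $g$ *collides* on $(x,x')$ if there are $z,z'$ with
$$g(z)=g(z')\qquad\text{and}\qquad\|z-x\|^2+\|z'-x'\|^2<\rho^2 .$$
A robust encoder collides on no oppositely labeled pair.

**Lemma 7.** *Consider all networks with at most $P$ parameters and at most $T\le P$ units, output units included. On any $M$ pairs of points, they produce at most $\exp(CP(T+\log M))$ different patterns of collisions.*

*Proof.* We extend the counting method of Goldberg and Jerrum (1995). There are at most $2^T$ choices of widths. Fix one, and let $\theta$ be its parameter vector.

An activation pattern declares each hidden unit on or off. Under a fixed pattern, each pre-activation is affine in the input, and its coefficients are polynomials in $\theta$ of degree at most $T$. The set $\{(z,z'):g(z)=g(z')\}$ is thus a union of at most $4^T$ polyhedra $\{w:Aw\le b\}$, one for each pair of patterns. Each has at most $2T$ rows: two weak sign conditions for each hidden unit, and two inequalities for each output.

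Let $w_0=(x,x')$. For a set $I$ of linearly independent rows, possibly empty, put
$$w_I=w_0+A_I^\top(A_IA_I^\top)^{-1}(b_I-A_Iw_0).$$
The point of a nonempty polyhedron nearest to $w_0$ is the projection of $w_0$ onto the affine space defined by the constraints active there. So the polyhedron meets $B(w_0,\rho)$ if and only if some $w_I$ lies in both sets.

Let $\Delta_I=\det(A_IA_I^\top)$, which is positive exactly when the rows are independent. The condition on $I$ is decided by the signs of
$$\Delta_I,\qquad \Delta_I(b-Aw_I),\qquad \Delta_I^2\big(\rho^2-\|w_I-w_0\|^2\big).$$
By Cramer's rule, these are at most $2T+2$ polynomials in $\theta$, of degree $O(T^2)$.

Over all pairs of points, polyhedra and sets $I$, we have at most $16^T(2T+2)M$ polynomials. A family of $s$ polynomials of degree at most $\Delta$ in $P$ variables realizes at most $(8e\Delta s)^P$ sign vectors in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). The lemma follows. ∎

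*Proof of Theorem 6.* By Section 5.1, it suffices to prove $P^*\ge cm\sqrt N$ when $d\le\sqrt N$. Write $P=P^*$ and $r=\lfloor\rho^2d/18\rfloor$.

If $r<\log(4/c_0)$, then $m=O(1)$. Every labeling of $N$ separated points must be memorized, so the $O(P^2)$ VC bound of Goldberg and Jerrum gives $P\ge c\sqrt N$. Taking the union over the at most $2^P$ architectures affects only the constant. Assume from now on that $r\ge\log(4/c_0)$.

Take a robust memorizer with at most $P$ parameters. Cut it at its first layer of width at most $r$, just before the activation. Such a layer exists because the output has width one. The result is a robust encoder. The input and all earlier layers have width greater than $r$, so each unit of this encoder has more than $r$ incoming weights. It therefore belongs to the class $\mathcal G$ of networks with at most $P$ parameters, at most $P/r$ units, and at most $r$ outputs.

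For $g\in\mathcal G$, let $S_j(g)$ be the set of $u$ such that $g$ does not collide on $(o_j+u,o_j-u)$. For such $u$, the balls of radius $\rho/\sqrt2$ around the two points have disjoint images. Since $\rho\sqrt{d/2}\ge3\sqrt r$, Lemma 2 gives
$$\nu(S_j(g))\le(2/c_0)e^{-2r}\le e^{-r}/2 .$$

By Lemma 7, the family $\{S_j(g):g\in\mathcal G\}$ has VC dimension $O(P^2)$. It is semialgebraic, so no measurability issue arises. Apply the uniform convergence theorem of Vapnik and Chervonenkis (1971) with accuracy $e^{-r}/2$. It gives a multiset $Z_j$ in the support of $\nu$, with $\log|Z_j|=O(r+\log P)$, of which every $S_j(g)$ contains at most an $e^{-r}$ fraction.

Every tuple in $Z_1\times\dots\times Z_n$ defines a dataset, so it lies in $S_1(g)\times\dots\times S_n(g)$ for some $g\in\mathcal G$. One pattern of collisions accounts for at most an $e^{-rn}$ fraction of the tuples. At least $e^{rn}$ patterns must therefore occur, and Lemma 7 yields
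$$rn\ \le\ CP\Big(\frac Pr+r+\log(NP)\Big).$$

Suppose that $P\le c\,r\sqrt N$ with $c\le1$. Since $r\le\sqrt N$, we have $P\le N$, and the right side is at most $4Cc\,rN$. The left side is at least $rN/3$, which is a contradiction for small $c$. Finally, $m\le37r$. ∎

The main case of the proof never examines the layers after the cut. It would be unaffected if they were replaced by an arbitrary function at no cost.

## 6 The Dependence on $N$ Is Optimal

In this section we fix $0<\delta\le1/2$ and assume $\rho\le1-\delta$. Constants may depend on $\delta$, and $\widetilde O$ hides powers of $\log(NdR)$.

**Theorem 8.** *There is a constant $c>0$ such that*
$$P^*=\widetilde O\big(dm+m^{3/2}\sqrt N+m^2N^{1/2-c}\big).$$
*In particular, $P^*=\widetilde O(dm+m^{3/2}\sqrt N)$ when $m\le N^{2c}$.*

The network takes a vote among $\widetilde O(m)$ classifiers, each of which reads $O(\log N)$ bits of the input. We first build one such classifier.

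### 6.1 Searching the Hamming Cube

Write $d_H$ for Hamming distance. The next lemma combines bit sampling (Indyk and Motwani, 1998) with the packing of many values into one integer by the Chinese remainder theorem. This packing is familiar from homomorphic encryption (Smart and Vercauteren, 2014).

**Lemma 9.** *Fix $0<\alpha<\beta<1$, and let $\ell=\lceil C\log N\rceil$ for any sufficiently large constant $C$. Let $A\subset\{0,1\}^\ell$ with $|A|\le N$, and let $1\le w,L\le N$ be integers. There is a network that, for $v\in\{0,1\}^\ell$, outputs $1$ if $d_H(v,A)\le\alpha\ell$ and outputs $0$ if $d_H(v,A)\ge\beta\ell$. It consists of two stages:*

1. *The first has width $O(w+\ell)$, depth $\widetilde O\big((2w)^{O(1)}+N/(w^2L)\big)$, and one output.*
2. *The second has width $O(1)$ and depth $\widetilde O(L)$.*

*Proof.* Put $\gamma=(\alpha+\beta)/2$ and $\kappa=1/(100w^2)$.

*Selecting candidates.* Sample $\ell_1$ coordinates independently. Call the restriction of a string to these coordinates its *signature*. A point $a\in A$ is *flagged* by $v$ if their signatures differ in at most $(\alpha+\gamma)\ell_1/2$ places.

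By Hoeffding's inequality, we can take $\ell_1=O(\log 2w)$ so that two properties hold. A point within $\alpha\ell$ of $v$ is flagged with probability at least $1-\kappa$. A point farther than $\gamma\ell$ is flagged with probability at most $\kappa$. There are $S=2^{\ell_1}=(2w)^{O(1)}$ signatures.

Split the points of each signature into groups of size $q=\lceil N/(100w^2S)\rceil$, with at most one smaller group. There are at most $101w^2S$ groups. Pad to this number with empty groups, and arrange the groups at random into $101S$ bins of $w^2$ groups each. In each bin, $v$ *selects* the first nonempty flagged group, or the first group if there is none. The selection depends only on the signature of $v$.

Suppose $d_H(v,a)\le\alpha\ell$ for some $a\in A$. Call a nonempty flagged group *false* if it has no point within $\gamma\ell$ of $v$. The expected number of false groups is at most $\kappa N/q+S\le2S$. Given the sampled coordinates, each false group shares a bin with the group of $a$ with probability at most $1/(101S)$. So with probability at least $1-\kappa-2/101>1/2$, the point $a$ is flagged and its bin contains no false group. In that case the group selected from this bin has a point within $\gamma\ell$ of $v$.

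Repeat the construction $\ell+1$ times independently. By a union bound, we can fix the outcomes so that some repetition succeeds for every $v$ with $d_H(v,A)\le\alpha\ell$.

Let $\Phi(v)$ be the sum of $2^{\ell-d_H(v,a)}$ over all repetitions and all points $a$ of the selected groups. Put $\Phi_0=2^{(1-\gamma)\ell}$. For large $C$,
$$\begin{aligned}d_H(v,A)\le\alpha\ell&\ \Longrightarrow\ \Phi(v)\ge\Phi_0,\\ d_H(v,A)\ge\beta\ell&\ \Longrightarrow\ \Phi(v)\le(\ell+1)N2^{(1-\beta)\ell}\le\Phi_0/4 .\end{aligned}$$
It suffices to compute $\Phi$ within a factor of two.

*Packing.* Let $H$ be a large constant multiple of $(\ell+1)N2^\ell$. Then $\Phi\le H/4$ everywhere, and Chebyshev's estimates give distinct primes $p_1,\dots,p_L\in[H,2H]$. Let $Q=\prod_jp_j$.

Divide every group into $T=\lceil q/L\rceil$ packs of $L$ slots, where each slot holds at most one point. For a pack $\pi$, a coordinate $i$ and a bit $b$, choose an integer $c(\pi,i,b)\in[0,Q)$ whose residue modulo $p_j$ is

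- $0$ if slot $j$ is empty;
- $2$ if the point in slot $j$ has $i$-th coordinate $b$;
- $1$ otherwise.

Let $V(v)$ be the sum of $\prod_{i=1}^{\ell}c(\pi,i,v_i)$ over all repetitions and all packs $\pi$ of the selected groups. Then $V\equiv\Phi_j\pmod{p_j}$, where $\Phi_j\ge0$ is the total contribution of the slots numbered $j$ to $\Phi$, for $1\le j\le L$. With $\lambda=\sum_j1/p_j$ we get $\lambda V\equiv\sum_j\Phi_j/p_j\pmod 1$. The last sum lies in $[0,1/4]$, so
$$\operatorname{dist}(\lambda V,\mathbb Z)=\sum_{j=1}^L\frac{\Phi_j}{p_j}\in\Big[\frac{\Phi}{2H},\frac{\Phi}{H}\Big].$$

The integer $V$ is a sum of $N^{O(1)}$ terms, each at most $Q^\ell$, so $\lambda V\le2^{\widetilde O(L)}$. The second stage computes $\operatorname{dist}(\lambda V,\mathbb Z)$ by Lemma 11. It then applies a ramp that is $0$ below $\Phi_0/(4H)$ and $1$ above $\Phi_0/(2H)$.

*Computing $V$.* The first stage carries $v$ and a running sum, and visits the bins one at a time. Arrange the groups of a bin in a $w\times w$ table. The indicator of any given signature is a single ReLU of $v$. By running through the signatures, $O(S)$ layers produce indicator vectors $\sigma,\tau\in\{0,1\}^w$ for the row and column of the selected group.

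For each $t\le T$, start with $X=1$. Let $\pi_{jk}$ be the $t$-th pack of the group in position $(j,k)$, and let $K=Q^\ell$. For $i=1,\dots,\ell$, perform
$$X_{j,b}=\operatorname{ReLU}\big(X-K(1-\sigma_j)-K\mathbf 1[v_i\ne b]\big),$$
$$X\leftarrow\sum_{k=1}^w\operatorname{ReLU}\Big(\sum_{j,b}c(\pi_{jk},i,b)\,X_{j,b}-K(1-\tau_k)\Big).$$
Here $\mathbf 1[v_i\neq b]$ is affine in $v_i$. Every partial product is at most $K$, so these two layers multiply $X$ by the constant belonging to the selected pack. After $\ell$ steps, add $X$ to the running sum.

The width is $O(w+\ell)$ and the depth is $O(\ell S(S+\ell T))$. Since $T\le2+N/(100w^2SL)$, the stated bound follows. ∎

### 6.2 Voting

A continuous network cannot extract bits correctly at every input. We arrange instead that, at every relevant input, most voters extract theirs correctly.

*Proof of Theorem 8.* Project onto the span of the data, and then apply Lemma 10(2). This linear map costs $\widetilde O(dm)$ parameters. We may now assume that the dimension is $k=O(m+\log N)$, that the points have norm at most $3R$, and that perturbations have norm at most $1-\delta$.

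We use the random bit $\lfloor\langle\omega,z\rangle+u\rfloor\bmod2$ of Boufounos (2012), where $\omega$ is standard Gaussian and $u$ is uniform in $[0,2)$. Two points at distance $t$ receive different bits with probability
$$p(t)=\mathbb E\operatorname{dist}(t\xi_1,2\mathbb Z)=\frac12-\frac4{\pi^2}\sum_{j\ge1\text{ odd}}\frac{e^{-\pi^2j^2t^2/2}}{j^2}.$$
This function is strictly increasing, so we can fix $p(1-\delta)<\alpha<\beta<p(1+\delta)$.

A *voter* is a map $h:\mathbb{R}^k\to\{0,1\}^\ell$ made of $\ell$ independent bits, with $\ell$ as in Lemma 9. For $z$ with $\|z-x_i\|\le1-\delta$, call the voter *good* at $(i,z)$ if:

1. $d_H(h(z),h(x_i))\le\alpha\ell$, and $d_H(h(z),h(x_j))\ge\beta\ell$ whenever $y_j\ne y_i$;
2. all $\ell$ arguments $\langle\omega,z\rangle+u$ are at distance at least $1/(100\ell)$ from $\mathbb Z$;
3. all $\ell$ vectors $\omega$ have norm at most $10\sqrt{k\ell}$.

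These conditions fail with probability at most $Ne^{-c\ell}$, $0.02$ and $0.01$, respectively. So a voter is good with probability at least $0.9$.

Let $\zeta=1/(2000\ell\sqrt{k\ell})$. If a voter is good at $(i,z)$, then within distance $\zeta$ of $z$ its bits do not change, and its arguments stay at least $1/(200\ell)$ from $\mathbb Z$. The data balls have $\zeta$-nets with at most $N(3/\zeta)^k$ points in total. By Hoeffding's inequality and a union bound, there are $J=O(k\log(1/\zeta)+\log N)=\widetilde O(m)$ voters of which at least three quarters are good at every net point.

For a non-integer $t$, the bit $\lfloor t\rfloor\bmod2$ is $1$ exactly when $\operatorname{dist}(t-\frac12,2\mathbb Z)>\frac12$. Near a net point where a voter is good, its arguments are bounded by a polynomial in $k$, $\ell$ and $R$. Lemma 11 and a ramp therefore compute its bits exactly, with width and depth $\widetilde O(1)$.

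Feed these bits to the network of Lemma 9 for $A=\{h(x_j):y_j=1\}$. A good voter outputs $y_i$, and every voter outputs a number in $[0,1]$ because its last operation is a ramp. The average vote is at least $3/4$ on the balls labeled $1$ and at most $1/4$ on the others. One more ramp gives the exact label.

It remains to count parameters. Let $1\le w\le m$. Run the first stages in $w$ consecutive batches of at most $\lceil J/w\rceil$ voters. Carry $z$ and the finished outputs along, using two units per number. Then run all the second stages in parallel. The width is $\widetilde O(m)$, and the depth is
$$\widetilde O\Big((2w)^{O(1)}+\frac N{wL}+L\Big).$$
Take $L=\lceil\sqrt{N/w}\rceil$ and $w=\lfloor\min\{m,N^{2c}\}\rfloor$, with $c\le1/4$ small enough that the first term is $O(N^{1/4})$. The depth becomes $\widetilde O(\sqrt{N/m}+N^{1/2-c})$. Each layer after the first has $\widetilde O(m^2)$ parameters. ∎

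Together, Theorems 6 and 8 give $P^*=\widetilde\Theta(d+\sqrt N)$ whenever $\rho\le1-\delta$ and $\rho=O(1/\sqrt d)$. For exact memorization, this was previously known only for $\rho\le1/(5N\sqrt d)$.

## 7 Conclusion

Robust dimension reduction has a sharp threshold at $\rho^2d$. Above it a projection suffices. Below it, every continuous encoder has a fiber that passes near almost every input, and keeping that fiber away from the data costs as many bits as classifying the data. As a consequence, a robust network must do its memorization in wide layers, which forces $\Omega(m\sqrt N)$ parameters.

The parameter complexity is not completely determined. Up to logarithms, our bounds differ by a factor of at most $\sqrt m$ when $m\le N^{2c}$, and at most $m/N^c$ otherwise. Our upper bound also does not cover $\rho\to1$.

## References

- P. Boufounos. Universal rate-efficient scalar quantization. *IEEE Trans. Inf. Theory*, 2012.
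- S. Bubeck and M. Sellke. A universal law of robustness via isoperimetry. *NeurIPS*, 2021.
- A. Egosi, G. Yehudai and O. Shamir. Logarithmic width suffices for robust memorization. arXiv:2502.11162, 2025.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 2003.
- P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. *STOC*, 1998.
- Y. Kim, C. Moon and C. Yun. The cost of robustness: tighter bounds on parameter complexity for robust memorization in ReLU nets. *NeurIPS*, 2025.
- B. Klartag. Convex geometry and waist inequalities. *GAFA*, 2017.
- P. Landweber, E. Lazar and N. Patel. On fiber diameters of continuous maps. *Amer. Math. Monthly*, 2016.
- B. Li, J. Jin, H. Zhong, J. Hopcroft and L. Wang. Why robust generalization in deep learning is difficult: perspective of expressive power. *NeurIPS*, 2022.
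- K. Lui, G. Ding, R. Huang and R. McCann. Dimensionality reduction has quantifiable imperfections: two geometric bounds. *NeurIPS*, 2018.
- Y. Shmalo. A law of robustness for two-layer neural networks with arbitrary weights. arXiv:2607.07778, 2026.
- N. Smart and F. Vercauteren. Fully homomorphic SIMD operations. *Des. Codes Cryptogr.*, 2014.
- M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
- V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 1971.
- G. Vardi, G. Yehudai and O. Shamir. On the optimal memorization power of ReLU neural networks. *ICLR*, 2022.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- X. Yang and Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
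- L. Yu, X.-S. Gao and L. Zhang. Optimal robust memorization with ReLU neural networks. *ICLR*, 2024.

## A Auxiliary Results

The first lemma is a form of the Johnson–Lindenstrauss lemma. Egosi, Yehudai and Shamir (2025) use random projections for the same purpose.

**Lemma 10.** *Let $s=C\sqrt{\log N}$ for a sufficiently large absolute constant $C$.*

1. *For $1\le k\le d$ there is a family of $O(Nd\log(Rd))$ orthogonal projections $\mathbb{R}^d\to\mathbb{R}^k$ with the following property. For every dataset, some member $\Pi$ satisfies*
$$\big|\sqrt d\,\|\Pi v\|-\sqrt k\,\|v\|\big|\le s\max\{\|v\|,1\}$$
*for all $v$ of the form $x_i$ or $x_i-x_j$.*
2. *There are $k=O(\rho^2d+\log N)$ and a family of $O(Nd\log(Rd))$ linear maps $\mathbb{R}^d\to\mathbb{R}^k$ with the following property. For every dataset, some member $A$ keeps oppositely labeled points at distance at least $2$, and satisfies $\|Ax_i\|\le3R$ and $\rho\|A\|\le\max\{\rho,1/2\}$.*

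*Proof.* For (1), round the data to a $1/(4\sqrt d)$-net of the ball of radius $R$. There are $\exp(O(Nd\log(Rd)))$ rounded datasets. A uniformly random projection satisfies
$$\Pr\Big[\big|\sqrt d\,\|\Pi v\|-\sqrt k\big|>t\Big]\le2e^{-ct^2}$$
for each unit vector $v$ (Vershynin, 2018, Lemma 5.3.2). With probability at least $1/2$, it therefore has error at most $(s/2)\|v\|$ on all points and differences $v$ of a given rounded dataset. By a union bound, $O(Nd\log(Rd))$ independent projections serve all rounded datasets with positive probability.

Undoing the rounding moves each $v$ by at most $1/(2\sqrt d)$. The error is then at most $(s/2)(\|v\|+1/2)+1$, which is at most $s\max\{\|v\|,1\}$ when $s\ge4$.

For (2), let $k=\lceil(4\rho\sqrt d+2s)^2\rceil$. If this is at least $d$, use $k=d$ and the identity. Otherwise take $A=2\sqrt{d/k}\,\Pi$, with $\Pi$ from (1). The three claims follow from $s\le\sqrt k/2$ and $\sqrt k\ge4\rho\sqrt d$. ∎

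The second lemma is the folding construction of Telgarsky (2016).

**Lemma 11.** *For $K\ge2$, a network of width $O(1)$ and depth $O(\log K)$ computes $\operatorname{dist}(x,\mathbb Z)$ on $[-K,K]$.*

*Proof.* Take the absolute value. Then apply $x\mapsto2^j-|x-2^j|$ for $j=\lceil\log_2K\rceil,\dots,0,-1$. Each step maps $[0,2^{j+1}]$ onto $[0,2^j]$, and it preserves the distance to $\mathbb Z$ because $2^{j+1}$ is an integer. The final value lies in $[0,1/2]$, so it equals that distance. ∎
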